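# Reconstruction of hidden graphs from hereditary families

Claude

*Autonomous unpublished manuscript*

**Abstract** In the graph reconstruction problem, an unknown member of a given family of graphs on $n$ vertices has to be identified by adaptive queries, each telling whether a chosen vertex set contains an edge. Sharp bounds are known for several particular families, such as Hamiltonian cycles, matchings, stars and cliques. We consider all hereditary families and prove a theorem of Erdős–Stone type: the optimal deterministic number of queries is $(1-1/\kappa+o(1))\binom n2$, where $\kappa\in\{1,2,\dots,\infty\}$ is an explicit index of the family. If $\kappa=1$, then $O(n^{2-\varepsilon})$ queries suffice for some $\varepsilon>0$ depending on the family. If in addition the family is $\chi$-bounded and its biclique-free cuts are sparse, as happens whenever its twin-width is bounded, then every subfamily can be reconstructed within $O(n)$ queries of its information lower bound. Neither of these two conditions can be omitted.

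## 1 Introduction

**Graph reconstruction** A graph $G$ on $V=\{1,\dots,n\}$ is hidden, and we know a family $\mathcal F$ containing it. For $S\subseteq V$, the query $Q(S)$ returns 1 if $S$ contains an edge of $G$ and 0 otherwise. Let $c(\mathcal F)$ be the least worst-case number of queries with which a deterministic adaptive algorithm identifies $G$. Counting gives the information lower bound $c(\mathcal F)\ge\lg|\mathcal F|$.

Grebinski and Kucherov (1998) studied Hamiltonian cycles in connection with genome sequencing, and Bouvel et al. (2005) studied matchings, stars and cliques. Chang et al. (2011) showed that all four families can be reconstructed in $(1+o(1))\lg|\mathcal F|$ queries. General upper bounds are expressed through the number $m$ of edges. Johann (2002) obtained $m\lg(\binom n2/m)+O(m)$, and Angluin and Chen (2008) and Chang et al. (2014) treated the case of unknown $m$. For reconstruction with queries on pairs only, see Mande et al. (2025).

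However, neither $m$ nor $|\mathcal F|$ determines the complexity. A clique takes about $n$ queries, although it may have quadratically many edges. A complete graph with one missing edge takes $\binom n2-1$ queries, although there are only $\binom n2$ candidates. We want to know which feature of a family decides its complexity, and when the information lower bound can be reached.

**Hereditary families** A family $\mathcal P$ of graphs is *hereditary* if it is closed under isomorphism and induced subgraphs. We write $\mathcal P_n$ for its members on $V$. Alekseev (1993) and Bollobás and Thomason (1997) determined $\lg|\mathcal P_n|$ up to $o(n^2)$; see also Alon et al. (2011). The query complexity is governed by a different parameter.

Let $K_t^-$ be $K_t$ with one edge deleted. Let $K_k(t)^-$ be the complete $k$-partite graph with parts of size $t$ and one edge deleted, and put $K_{t,t}^-=K_2(t)^-$. The *barbell* $B_t$ consists of two disjoint copies of $K_t$ joined by one edge. We define the *index* $\kappa=\kappa(\mathcal P)$ by the first of the following cases that applies.

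- If $K_t^-\in\mathcal P$ for all $t$, then $\kappa=\infty$.
- If some $k\ge2$ satisfies $K_k(t)^-\in\mathcal P$ for all $t$, then $\kappa$ is the largest such $k$. A largest one exists, since $K_k(t)^-$ contains an induced $K_k^-$.
- If $B_t\in\mathcal P$ for all $t$, then $\kappa=2$.
- Otherwise $\kappa=1$.

**Overview of the paper** In Sect. 2 we prove that every hereditary family satisfies
$$c(\mathcal P_n)=\Bigl(1-\frac1\kappa+o(1)\Bigr)\binom n2 .$$
Thus $K_t^-$, $K_{t,t}^-$ and $B_t$ are the only obstructions to reconstruction in $o(n^2)$ queries. In Sect. 3 we show that excluding these three graphs, for some $t\ge4$, already gives $O(n^{2-1/(t+1)}\lg n)$ queries. The saving in the exponent is best possible up to a constant factor.

In Sect. 4 we consider families of index 1 that are $\chi$-bounded and cut-sparse (both terms are defined there). We prove that $c(\mathcal F)\le\lg|\mathcal F|+O(n)$ for every nonempty $\mathcal F\subseteq\mathcal P_n$, even if the graphs have quadratically many edges. In particular, a hereditary family of bounded twin-width either needs $(1/4-o(1))n^2$ queries or more, or can be reconstructed within $O(n)$ of the information lower bound.

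**Notation** We write $\lg=\log_2$. Only queries are counted, and computation is unrestricted. Constants may depend on $\mathcal P$. The graph induced on $S$ is $G[S]$, and $G[A,B]$ is the bipartite graph of edges between disjoint sets $A$ and $B$. If all these edges are present, then $A$ is *complete* to $B$, and $(A,B)$ is a *biclique* of *size* $|A|+|B|$. A biclique is *induced* if both sides are independent.

## 2 Reconstructing arbitrary hereditary families

We begin with the subroutines shared by our algorithms.

A *search* on a sequence $(v_1,\dots,v_m)$ returns the least $i$ with $Q(\{v_1,\dots,v_i\})=1$, or $\infty$ if there is none. Binary splitting performs it in $\lceil\lg(m+1)\rceil$ queries, and any query can be answered by one search. One search finds a neighbor of a vertex in a given independent set, or shows that there is none. Hence two searches find an edge in any set that contains one.

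The next lemma is a form of the argument of Fredman (1976) for sorting with partial information.

**Lemma 2.1** *If every member of $\mathcal F$ is reconstructed by an algorithm using at most $s$ searches, then $c(\mathcal F)\le\lg|\mathcal F|+2s$.*

*Proof* Before a search, let $p_i$ be the fraction of the remaining candidates that give the result $i$. By Gilbert and Moore (1959), there is a binary tree whose leaves are the results with $p_i>0$, in their natural order, such that leaf $i$ has depth at most $\lg(1/p_i)+2$. Each branching asks whether the result is at most some $j$, which is the query $Q(\{v_1,\dots,v_j\})$. Over a whole run, the terms $\lg(1/p_i)$ add up to $\lg|\mathcal F|$. □

**Lemma 2.2** *Let $t\ge4$ and suppose that $G$ has no induced $K_t^-$.*

(a) *The common neighbors of two nonadjacent vertices contain no $K_{t-2}$. A vertex outside a clique is complete to it or has at most $t-3$ neighbors in it.*

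(b) *Suppose also that $G$ has no induced $B_t$. Let $A,B$ be disjoint cliques, each of at least $t^2-t$ vertices, such that every vertex of either has at most $t-3$ neighbors in the other. Then no edge joins $A$ to $B$.*

*Proof* A violation of (a) is an induced $K_t^-$. For (b), let $ab$ be an edge with $a\in A$ and $b\in B$. Take $a$ and $t-1$ nonneighbors of $b$ in $A$. These $t$ vertices have at most $t(t-3)$ neighbors in $B$, so $t-1$ vertices of $B$ are adjacent to none of them. Adding these vertices and $b$ gives an induced $B_t$. □

**Lemma 2.3** *Let $h\ge t\ge4$ and suppose that $G$ has no induced $K_t^-$. In $2nh^t$ queries we can split $V$ into parts of size $h$, each known to be a clique or an independent set, and a remainder all of whose incident pairs are known.*

*Proof* Consider a vertex set with no clique or independent set of size $h$, and let $I$ be a maximum independent subset. Each $x\in I$, together with the vertices whose only neighbor in $I$ is $x$, forms a clique. Every other vertex is a common neighbor of two vertices of $I$. By Lemma 2.2(a) and the Ramsey bound $R(t-2,h)\le h^{t-3}$, the set has fewer than $h^2+h^{t-1}\le h^t$ vertices.

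Now put the vertices into a buffer one at a time, querying all new pairs in the buffer. Whenever it holds $h^t$ vertices, remove a clique or independent set of size $h$. Finally, query all pairs meeting the last buffer. □

Two clique parts $A,B$ can be *compared* in $O(h)$ queries, by testing every vertex of either against $t-2$ fixed vertices of the other. By Lemma 2.2(a), this finds the set $A_0\subseteq A$ of vertices complete to $B$ and the set $B_0\subseteq B$ of vertices complete to $A$. If $A$ is not complete to $B$, then $|A_0|,|B_0|\le t-3$, and every other vertex has at most $t-3$ neighbors in the opposite part.

Our lower bounds use a standard adversary (cf. Angluin 1988).

**Lemma 2.4** *If $H$ has $m\ge1$ edges, then $c(\{H-e:e\in E(H)\})\ge m-1$. Finding the only edge between two known disjoint cliques of orders $a$ and $b$ takes at least $ab-1$ queries.*

*Proof* In the first case, answer according to $H$. A query $S$ eliminates $H-e$ only if $e$ is the only edge of $H[S]$. In the second case, answer as if no edge joined the cliques. A query $S$ eliminates the candidate edge $e$ only if $S=e$. In both cases each query eliminates at most one candidate. □

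The main difficulty is to match these bounds. Pairs must be tested individually where the graph is dense and in groups where it is sparse, and these regions are unknown. We locate them while the algorithm runs, using the following known results.

(i) The edges of a graph on $w$ vertices can be partitioned into at most $w^2/4$ edges and triangles (Erdős et al. 1966).

(ii) For fixed $r$ and $t$, an $r$-partite $r$-uniform hypergraph with parts of size $h$ has $o(h^r)$ edges, unless it is complete on some choice of $t$ vertices from each part (Erdős 1964).

(iii) For all $k$ and $\eta>0$ there is an $M$ with the following property. Call a graph on $V$ a *template* if it is $K_{k+1}$-free and is obtained by splitting $V$ into at most $M$ classes and completely joining some pairs of classes. For large $n$, a graph with $o(n^{k+1})$ copies of $K_{k+1}$ has all but $\eta n^2$ of its edges in some template. This is the usual consequence of the regularity and counting lemmas, obtained by joining the dense regular pairs (see Komlós and Simonovits 1996).

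(iv) Suppose that $N$ experts receive losses in $[0,\lambda]$ in each of at most $T$ rounds. The exponential weights rule chooses a distribution on the experts before each round, using only earlier losses. For every sequence of losses, its total expected loss exceeds the total loss of the best expert by at most $\lambda\sqrt{T\ln N}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

**Theorem 2.5** *Let $\mathcal P$ be a hereditary family of index $\kappa$. Then, with $1/\infty=0$,*
$$c(\mathcal P_n)=\Bigl(1-\frac1\kappa+o(1)\Bigr)\binom n2 .$$

*Proof* For $\kappa\ge2$, the lower bound is Lemma 2.4 applied to $K_n$, to a balanced complete $\kappa$-partite graph, or to two cliques of nearly equal order, according to the case defining $\kappa$. For $\kappa=\infty$ we query all pairs. The case $\kappa=1$ follows from Theorem 3.1 below.

So let $2\le k=\kappa<\infty$, and choose $t\ge4$ with $K_t^-,K_{k+1}(t)^-\notin\mathcal P$. Apply Lemma 2.3 with $h=\lfloor\lg n\rfloor$, at a cost of $o(n^2)$. Let the clique parts contain $w$ vertices in total and the independent parts $u$. Three kinds of pairs remain.

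First consider a clique part $A$ and an independent part $C$. By Lemma 2.2(a), at most one vertex of $C$ is complete to $A$, and each other vertex of $C$ has at most $t-3$ neighbors in $A$. So $O(h)$ searches find all neighbors in $C$ of all vertices of $A$. Over all $A$ and $C$ this costs $O(n^2\lg h/h)=o(n^2)$ queries.

Second, compare every two clique parts. Apply (i) to the graph of all pairs lying between clique parts that are not complete to each other. Query each edge and triangle of the resulting partition, and query the three pairs of each positive triangle. Only $O(n^2/h)$ of these pairs are edges of $G$, so the cost is at most $w^2/4+o(n^2)$.

It remains to treat pairs between independent parts. Such a pair is *open* until it is recorded as an edge or a nonedge. After every query we apply the following rule.

> Suppose that $t$ vertices are chosen from each of $k+1$ independent parts, and all but one of the pairs between the chosen sets are recorded as edges. Then record the last pair as an edge.

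The rule is correct because $G$ has no induced $K_{k+1}(t)^-$. It is the closure operation of weak saturation (Bollobás 1968).

Fix a positive integer $g$. Let the experts be the $2^{O(n)}$ templates given by (iii) with $\eta=g^{-3}$, and run Algorithm 1. The set $J$ receives only edges found by queries, and not those supplied by the rule.

**Algorithm 1** FIND-CROSS-EDGES

```
1: J ← ∅.
2: for each independent part C and each v in a later independent part do
3:    R ← {vc : c ∈ C}. For e ∈ R, let p(e) be the probability that a
      template from the current distribution contains e.
4:    Query the open pairs e ∈ R with p(e) ≥ 1 − 1/g one at a time,
      adding the edges found to J.
5:    while R contains an open pair do
6:       Take g open pairs of R (all, if fewer remain) and query their union.
7:       If the answer is 0, record them as nonedges. Otherwise query
         them one at a time up to the first edge, and add it to J.
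8:    end while
9:    Give each template Π the loss |Π ∩ R| + 2g²|(J ∩ R) \ Π| and update
      the distribution by exponential weights.
10: end for
```

In one round, line 4 makes at most $\sum_{e\in R}p(e)+h/g$ queries. Line 6 receives at most $h/g+1$ negative answers. Each positive answer costs at most $g+1\le2g$ queries and adds to $J$ an edge $e$ with $1-p(e)>1/g$. Hence the round costs at most
$$\sum_{e\in R}p(e)+2g^2\sum_{e\in J\cap R}(1-p(e))+\frac{2h}g+1 .$$
The first two terms are exactly the expected loss. There are at most $n^2/(2h)$ rounds, and each loss is at most $2g^2h$. The excess in (iv) is therefore $O(n^{3/2}\sqrt h)=o(n^2)$. By Turán's theorem, a template has at most $(1-1/k)u^2/2$ edges among the $u$ vertices. So, for every template $\Pi$, the algorithm makes at most
$$\Bigl(1-\frac1k\Bigr)\frac{u^2}2+2g^2|J\setminus\Pi|+\frac{n^2}g+o(n^2)$$
queries.

The final graph $J$ is not complete between any $t$-subsets of $k+1$ independent parts. Otherwise the last of those edges would have been recorded by the rule before it was queried. By (ii), any $k+1$ parts span $o(h^{k+1})$ copies of $K_{k+1}$ in $J$, so $J$ has $o(n^{k+1})$ copies altogether. By (iii), some template satisfies $|J\setminus\Pi|\le n^2/g^3$.

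Since $k\ge2$ and $u+w\le n$, the total number of queries is at most
$$\frac{w^2}4+\Bigl(1-\frac1k\Bigr)\frac{u^2}2+\frac{3n^2}g+o(n^2)\le\Bigl(1-\frac1k\Bigr)\frac{n^2}2+\frac{3n^2}g+o(n^2).$$
As $g$ is arbitrary, the theorem follows. □

For example, cographs and interval graphs have index $\infty$, so testing every pair is asymptotically optimal for them. For $k\ge2$, the $K_{k+1}$-free graphs have index $k$. They include all subgraphs of a complete $k$-partite graph, so they attain their information lower bound asymptotically. Line graphs include all barbells but contain no induced $K_5^-$ or $K_{1,3}$. They therefore take $(1/4+o(1))n^2$ queries, although their information lower bound is $O(n\lg n)$.

## 3 Reconstructing families of index one

Call a graph *$t$-plain* if it has no induced $K_t^-$, $K_{t,t}^-$ or $B_t$. A hereditary family has index 1 exactly when all its members are $t$-plain for some fixed $t\ge4$. Such graphs obey the following rule.

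> (∗) Let $X\cup\{x\}$ and $Y\cup\{y\}$ be disjoint independent sets of size $t$, where $|X|=|Y|=t-1$. If all pairs between them other than $xy$ are edges, then $xy$ is an edge.

**Theorem 3.1** *For fixed $t\ge4$, a $t$-plain graph on $n$ vertices can be reconstructed in $O(n^{2-1/(t+1)}\lg n)$ queries.*

*Proof* Let $n$ be large and apply Lemma 2.3 with $h=\lfloor n^{1/(t+1)}\rfloor$. Compare every two clique parts $A,B$. If they are not complete to each other, then Lemma 2.2(b) shows that no edge joins $A\setminus A_0$ to $B\setminus B_0$. So the comparison determines $G[A,B]$. These steps cost $O(n^2/h)$ queries.

For each independent part $C$, Algorithm 2 finds all edges meeting $C$.

**Algorithm 2** FIND-NEIGHBORS

```
1: Λ(Y) ← ∅ for every (t−1)-subset Y of C.
2: for each v ∉ C do
3:    F(v) ← ∅, S ← C.
4:    while a search finds a neighbor z of v in S do
5:       Move z from S to F(v).
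6:       for each (t−1)-subset Y of F(v) containing z do
7:          Query v against each vertex of Λ(Y).
8:          If X ∪ {v} is independent for some (t−1)-subset X of Λ(Y), choose
            one such X, record all vertices of C complete to X as neighbors
            of v, and delete them from S. Otherwise add v to Λ(Y).
9:       end for
10:   end while
11: end for
```

Line 8 uses only known pairs, and it is correct by (∗). A list $\Lambda(Y)$ has no independent $t$-set by construction, and no $K_{t-2}$ by Lemma 2.2(a). So it has fewer than $\rho=R(t-2,t)$ vertices.

We claim that each $t$-subset of $C$ lies in $F(v)$ for only $O(1)$ vertices $v$. It suffices to fix a $(t-1)$-set $Y$ and a vertex $z$, and to count the $v$ that find $Y$ and later $z$. Fewer than $\rho$ of these enter $\Lambda(Y)$. Each of the others uses in line 8 a set $X\subseteq\Lambda(Y)$ that is not complete to $z$. There are $O(1)$ such sets.

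Suppose that $\rho$ vertices use the same $X$. They are all complete to $Y$, so they contain an independent $(t-1)$-set $X'$. Take $x\in X$ not adjacent to $z$. Then $X'\cup\{x\}$ and $Y\cup\{z\}$ violate (∗). This proves the claim.

Consequently $\sum_v\binom{|F(v)|}t=O(h^t)=O(n)$. The vertex $v$ uses at most
$$1+|F(v)|+\rho\binom{|F(v)|}{t-1}=O\left(1+\binom{|F(v)|}{t}\right)$$
searches. So each of the at most $n/h$ independent parts costs $O(n\lg n)$ queries. □

There are bipartite graphs with $\Omega(n^{2-2/t})$ edges and no $K_{t-1,t-1}$ (Erdős and Spencer 1974). All their subgraphs are $t$-plain. Hence the information lower bound for $t$-plain graphs is $\Omega(n^{2-2/t})$, and the saving in the exponent has the right order.

## 4 Attaining the information lower bound

A hereditary family is *$\chi$-bounded* if the chromatic number of its members is bounded by a function of their clique number. We call it *cut-sparse* if for each $s$ there is a positive integer $D(s)$ with the following property: for every member $G$, each $G[A,B]$ without a $K_{s,s}$ has at most $D(s)(|A|+|B|)$ edges. Equivalently, the graphs $G[A,B]$ form a degree-bounded class (see Du and McCarty 2024).

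A hereditary family is *small* if $|\mathcal P_n|\le n!\,2^{O(n)}$. Every small family is cut-sparse. Indeed, its graphs $G[A,B]$ again form a small family, and small families without $K_{s,s}$ have bounded degeneracy (Bonnet et al. 2025). Families of bounded twin-width are small and $\chi$-bounded (Bonnet et al. 2022, 2024), so they satisfy both conditions. So do all families of bounded degeneracy.

Under these conditions we shall reconstruct plain graphs with $O(n)$ searches and then apply Lemma 2.1. The first step is to show that the edges have a cover of linear size. For other families with small biclique covers, see Cardinal and Yuditsky (2025). The sampling at the end of the next proof follows the method of Clarkson and Shor (1989).

**Lemma 4.1** *Let $t\ge4$, and let $H$ be a bipartite graph on $n$ vertices with no induced $K_{t,t}^-$. Suppose that, for all $s$ and $m$, every induced subgraph on $m$ vertices without a $K_{s,s}$ has at most $D(s)m$ edges. Then $E(H)$ can be covered by bicliques of total size $O(n)$, with a constant depending only on $t$ and $D$.*

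*Proof* A *block* is a maximal biclique with at least $t$ vertices on each side. By (∗) and maximality, a vertex with $t-1$ neighbors in one side of a block belongs to the other side. So two blocks coincide if a side of one shares $t-1$ vertices with a side of the other.

A *piece* is a singleton or a side of a block. Distinct pieces share at most $t-2$ vertices. A *piece of $b$* is a piece contained in the neighborhood $N(b)$. Below, $A$ is a subset of one part of $H$, and $b$ and $B$ lie in the other part. Let $r_A(b)$ be the least number of pieces of $b$ that cover $N(b)\cap A$.

We need two observations. Call a subset of $N(b)$ *spread* if no piece of $b$ contains $t$ of its vertices.

(S) If $E\subseteq N(b)$ cannot be covered by fewer than $j+\binom j{t-1}$ pieces of $b$, then it contains a spread $j$-set. Indeed, let $J$ be a maximal spread subset of $E$. Every other vertex of $E$ lies in a piece of $b$ with $t-1$ vertices of $J$, and these $t-1$ vertices determine the piece.

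(I) Suppose that, in some graph, every subgraph on $m$ nodes has at most $dm$ edges. Then there is a random independent set that contains each given independent $j$-set with probability at least $2^{-j(2d+1)}$. To obtain it, orient the graph with outdegrees at most $2d$, mark each node independently with probability $1/2$, and take the marked nodes with no marked outneighbor.

*Claim 1.* Give each $b\in B$ a list $L(b)$ of at most $q$ of its pieces that cover $N(b)\cap A$. Let $\Gamma$ be the incidence graph between $A$ and the set of listed pieces. Then every subgraph of $\Gamma$ on $m$ nodes has at most $d_qm$ edges, where $d_q$ depends only on $q$, $t$ and $D$.

It suffices to prove $|E(\Gamma)|\le d_q(|A|+|B|)$. For a subgraph, we then restrict $A$ and keep one vertex $b$ for each piece in the subgraph. We use induction on $q$, the case $q=0$ being trivial.

Choose a maximal $B_0\subseteq B$ with pairwise disjoint lists, and let $\mathcal M$ be the union of these lists. Every nonempty list meets $\mathcal M$. Two vertices of $B_0$ have fewer than $s=q^2t$ common neighbors in $A$, so $H[A,B_0]$ has no $K_{s,s}$. Each of its edges accounts for at most $q$ edges of the incidence graph $\Gamma_0$ between $A$ and $\mathcal M$. The same holds after restricting $A$ and $B_0$. Hence (I) applies to $\Gamma_0$ with $d=qD(s)$.

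Let $I$ be the resulting random set, and put
$$A^*=A\cap I,\qquad B^*=\{b\in B:L(b)\cap\mathcal M\subseteq I\}.$$
For $b\in B^*$, the list $L(b)\setminus\mathcal M$ has at most $q-1$ members and covers $N(b)\cap A^*$. By induction, the incidence graph $\Gamma^*$ of $A^*$ and these shorter lists has at most $d_{q-1}(|A|+|B|)$ edges.

For a listed piece $S\notin\mathcal M$, fix $b$ with $S\in L(b)$. All but at most $qt$ vertices $a\in S\cap A$ lie in no member of $L(b)\cap\mathcal M$. For such an $a$, the edge $aS$ belongs to $\Gamma^*$ with probability at least $p=2^{-(q+1)(2d+1)}$. Therefore
$$|E(\Gamma)|\le|E(\Gamma_0)|+q^2t|B|+d_{q-1}(|A|+|B|)/p,$$
which proves the claim.

Put $j=D(t)+1$ and $r=j+\binom j{t-1}$. These numbers do not depend on $q$.

*Claim 2.* For each $q\ge r$ there is a constant $\mu_q\ge1$ such that, for every $A$, at most $\mu_q|A|$ vertices $b$ satisfy $r\le r_A(b)\le q$.

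Let $B$ be the set of these vertices, with lists as in Claim 1. For each listed piece $S$, choose $S^\circ\subseteq S\cap A$ of size $\min(|S\cap A|,2qt)$. Let $E(b)$ consist of those $a\in N(b)\cap A$ that lie in $S^\circ$ for every $S\in L(b)$ containing $a$. Then $|E(b)|\le2q^2t$.

Suppose that fewer than $r$ pieces of $b$ cover $E(b)$. If $S\in L(b)$ and $S^\circ\ne S\cap A$, then more than $qt$ vertices of $S^\circ$ lie in no other member of $L(b)$, and hence lie in $E(b)$. Fewer than $r$ pieces different from $S$ cannot cover them, so $S$ belongs to the cover. But every vertex of $(N(b)\cap A)\setminus E(b)$ lies in such an $S$. This gives $r_A(b)<r$, a contradiction. By (S), the set $E(b)$ contains a spread $j$-set $J(b)$.

Delete from $\Gamma$ all edges $aS$ with $a\in S^\circ$. In the remaining graph, $J(b)\cup L(b)$ is independent. Apply (I) to this graph, as Claim 1 permits, and obtain $A^*$ by keeping each vertex of $A\cap I$ with probability $1/2$. If $L(b)\subseteq I$, then $N(b)\cap A\cap I\subseteq E(b)$. Hence $N(b)\cap A^*=J(b)$ with probability at least some constant $p'>0$.

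For some outcome, this equality holds on a set $B^*$ of at least $p'|B|$ vertices. The graph $H[A^*,B^*]$ has no $K_{t,t}$, because a $K_{t,t}$ lies in a block and the sets $J(b)$ are spread. Thus $j|B^*|\le D(t)(|A|+|B^*|)$. It follows that $|B^*|\le D(t)|A|$, which proves the claim.

We now remove the upper restriction on $r_A(b)$. Let $A_\delta$ contain each vertex of $A$ independently with probability $\delta$. A spread set of size $rt$ needs at least $r$ pieces of $b$ to cover it. So, by (S), there is a constant $q(\delta)\ge r$ such that
$$r_A(b)>q(\delta)\quad\text{implies}\quad\Pr[r_{A_\delta}(b)\ge r]\ge3/4 .$$

Let $\varphi(A)$ count the vertices $b$ with $r_A(b)\ge r$, and let $\theta$ be the maximum of $\varphi(A)/|A|$ over nonempty $A$. Put $\mu=\mu_{q(1/2)}$. For a maximizing set $A$, Claim 2 gives
$$\tfrac34(\theta-\mu)|A|\le\mathbb E\,\varphi(A_{1/2})\le\tfrac12\theta|A| .$$
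Hence $\theta\le3\mu$. Now take $\delta=1/(8\mu)$ and $q=q(\delta)$. For every $A$, the number of $b$ with $r_A(b)>q$ is at most $\frac43\theta\delta|A|\le|A|/2$.

Apply this to both parts of $H$. In any vertex set $Z$, at least half of the vertices $b$ have a list $L(b)$ of at most $q$ of their pieces covering $N(b)\cap Z$. The bicliques $(S\cap Z,\{b:S\in L(b)\})$ cover all edges of $H[Z]$ at these vertices. By Claim 1 their total size is $O(|Z|)$. Remove these vertices and repeat. The sizes form a geometric series, and the lemma follows. □

From now on, $\mathcal P$ is a hereditary, $\chi$-bounded, cut-sparse family of $t$-plain graphs, where $t\ge4$, and $G\in\mathcal P$. Put $\ell=t^2$. A *large clique* is a maximal clique with at least $\ell$ vertices. A vertex is *shared* if it lies in two large cliques.

**Lemma 4.2** (a) *An $\ell$-clique $K$ lies in a unique large clique $M(K)$, consisting of $K$ and the vertices complete to $K$.*

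(b) *For distinct large cliques $M,M'$, no edge joins $M\setminus M'$ to $M'\setminus M$.*

(c) *A large clique has at most $t-3$ shared vertices.*

(d) *There is an integer $C$ such that the edges of every $m$-vertex member of $\mathcal P$ can be covered by cliques and induced bicliques of total size at most $Cm$.*

*Proof* Lemma 2.2(a) gives (a), and shows that distinct maximal cliques share at most $t-3$ vertices. Lemma 2.2(b) then gives (b).

For (c), fix $M$. Its intersections with the other large cliques form a chain. Otherwise, a vertex of $(M\cap M')\setminus M''$ and a vertex of $(M\cap M'')\setminus M'$ would contradict (b). The largest of these intersections has at most $t-3$ vertices.

For (d), let $P$ be the set of vertices lying in exactly one large clique. By (b), $G[P]$ is a disjoint union of cliques, which we put into the cover. By (c), $G-P$ has no $\ell$-clique, so it splits into a bounded number of independent sets. Lemma 4.1 covers the edges between any two of them.

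Let $I$ be one of these sets. By Lemma 2.2(a), a subset of $P$ with two common neighbors in $I$ induces a disjoint union of cliques of order at most $t-3$. Suppose that $G[P,I]$ has an induced $K_{\ell,\ell}^-$. Its side in $P$ then contains an independent $t$-set through the end of the missing edge, and this contradicts (∗). So Lemma 4.1, with $\ell$ in place of $t$, applies to $G[P,I]$.

Each resulting biclique with at least two vertices in $I$ splits into at most $t-3$ induced bicliques. Each of the others splits into single edges. The total size remains linear. □

The algorithms below do not know the cover in (d). It is used only to count their searches.

**Lemma 4.3** *Suppose that $G[Z]$ is known and $I$ is an independent set disjoint from $Z$. Then $G[Z,I]$ can be reconstructed in $O(|Z|+|I|)$ searches.*

*Proof* Take the vertices of $Z$ in turn. For each, repeatedly search for a neighbor in $I$ that is not yet recorded, applying (∗) to the known pairs after every search. At most $|Z|$ searches fail.

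Assign each edge found by a search to a member of a cover of $G[Z\cup I]$ that contains it. A clique has at most one vertex in $I$, so it receives fewer edges than its size. Consider an induced biclique $(X,Y)$ in which $Y$ meets $I$. Then $X\subseteq Z$. The first $t-1$ vertices of $X$ contribute at most $(t-1)|Y|$ edges. Once a later vertex of $X$ has $t-1$ known neighbors in $Y\cap I$, rule (∗) supplies the rest of $Y\cap I$. So the biclique receives at most $t(|X|+|Y|)$ edges, and Lemma 4.2(d) completes the proof. □

To use this lemma we must find large independent sets without knowing the graph. A *witness* for a vertex is a known $\ell$-clique containing it.

**Lemma 4.4** *There is a constant $\gamma>0$ such that, in any set $Z$ of $m$ vertices, $O(m)$ searches find either an independent set of size at least $\gamma m$, or witnesses for at least $m/4$ vertices.*

*Proof* A *seed* is an ordered pair $(X,Y)$ of $(t-1)$-sets known to form an induced biclique. Its *reverse* is $(Y,X)$. Seeds $(X,Y)$ and $(X',Y')$ are *linked* if $(X\cup X',Y\cup Y')$ is known to be an induced biclique. Let $\approx$ be the equivalence relation generated by links. We claim that
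$$(X,Y)\approx(X',Y')\quad\text{implies that $X$ is complete to $Y'$.}\tag{1}$$

Use induction on the length of a chain of links $(X_0,Y_0),\dots,(X_i,Y_i)$. The case $i\le1$ is clear. For $i\ge2$, induction shows that $X_1$ is complete to $Y_{i-1}\cup Y_i$ and that $X_0$ is complete to $Y_{i-1}$. Let $x\in X_0\setminus X_1$ and $y\in Y_i\setminus Y_{i-1}$. They are distinct, since only $y$ has neighbors in $X_1$. Rule (∗), applied to $X_1\cup\{x\}$ and $Y_{i-1}\cup\{y\}$, shows that they are adjacent. This proves (1).

Algorithm 3 maintains a graph $J$ of found edges and a vertex set $T(u)$ for each $u\in Z$. A *seed of $u$* is a seed $(X,Y)$ with $u\in X$ and $X\cup Y\subseteq T(u)$. Vertices $u$ and $v$ *conflict* if $uv\in J$, or if a seed of $u$ is equivalent to the reverse of a seed of $v$. Put $\Delta=8\ell C$.

**Algorithm 3** FIND-INDEPENDENT-SET

```
1: J ← ∅. Make every u ∈ Z active, with T(u) ← ∅.
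2: while fewer than m/4 vertices have witnesses do
3:    Let I be a largest set of active vertices without conflicts.
4:    If Q(I) = 0, return I. Otherwise find an edge uv in I and add it to J.
5:    Add all J-neighbors of u and of v to both T(u) and T(v).
6:    Query all pairs in T(u) ∪ T(v).
7:    If u or v forms a clique with ℓ − 1 of its J-neighbors, give it this
      witness and deactivate it. Deactivate every vertex of J-degree Δ.
8: end while
9: Return the witnesses.
```

Always $|T(u)|\le2\Delta^2$. So an iteration uses $O(1)$ searches, and each vertex has at most a constant number $\sigma$ of seeds.

We first bound $|J|$. Assign each edge of $J$ to a member of a fixed cover of $G[Z]$ that contains it. By line 7, a vertex meets at most $\ell-1$ edges assigned to any one clique.

Now consider an induced biclique $(X^*,Y^*)$ of the cover. Call an assigned edge *late* if each of its ends already met at least $t-1$ edges assigned to this biclique. At most $(t-1)(|X^*|+|Y^*|)$ assigned edges are not late.

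After the first late edge at a vertex $u$ is processed, $T(u)$ contains a seed $s_u=(X,Y)$ with $X\subseteq X^*$, $Y\subseteq Y^*$ and $u\in X\cup Y$. Fix this seed. Whenever a late edge $uv$ is processed, line 6 links $s_u$ and $s_v$. If the late edges contained a cycle, the ends of its last edge would therefore have been in conflict before that edge was found. This is impossible, so the late edges form a forest.

Thus the biclique receives at most $t(|X^*|+|Y^*|)$ edges. Altogether $|J|\le\ell Cm$ at all times, and the algorithm uses $O(m)$ searches. At most $m/4$ vertices reach degree $\Delta$, so at least $m/2$ vertices are active in line 3.

Finally we bound $|I|$. By (1), no class of $\approx$ is its own reverse, and no vertex has seeds in two mutually reverse classes. Choose one class at random from each reverse pair, and keep the active vertices all of whose seeds lie in chosen classes. Each active vertex is kept with probability at least $2^{-\sigma}$. Conflicts between kept vertices come only from $J$, in which they have degree less than $\Delta$. Hence $|I|\ge2^{-\sigma}m/(2\Delta)$. □

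**Theorem 4.5** *Let $\mathcal P$ be a hereditary family of index 1 that is $\chi$-bounded and cut-sparse. Then every nonempty $\mathcal F\subseteq\mathcal P_n$ can be reconstructed in $\lg|\mathcal F|+O(n)$ queries, with a constant depending only on $\mathcal P$.*

*Proof* By Lemma 2.1, it suffices to reconstruct $G\in\mathcal P_n$ in $O(n)$ searches.

Apply Lemma 4.4 to $V$, remove the independent set or the vertices with witnesses, and repeat until no vertex remains. The remaining set shrinks geometrically, so this takes $O(n)$ searches. Let $I_1,\dots,I_q$ be the independent sets obtained, in order. For $i=q-1,\dots,1$, apply Lemma 4.3 to $I_{i+1}\cup\dots\cup I_q$ and $I_i$. These costs also form a geometric series.

We now know the graph on $I_1\cup\dots\cup I_q$. Give a witness to each of its vertices that lies in an $\ell$-clique of this graph, and let $U$ consist of the others. Then $G[U]$ is known and has no $\ell$-clique. Every vertex of $W=V\setminus U$ has a witness.

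Next we reconstruct $G[W]$. List one witness for each vertex of $W$, and mark one vertex in each listed witness. As long as two listed witnesses $K,K'$ have equal or adjacent marks, find such a pair with at most two searches and query all pairs in $K\cup K'$. There are two cases.

- If $K\cup K'$ is a clique, then $M(K)=M(K')$. We delete $K'$ from the list.
- Otherwise $M(K)\ne M(K')$, and by Lemma 4.2(b) one of the two marks lies in both. The answers show which one, by Lemma 4.2(a). We move this mark to a vertex of its witness that it has not yet occupied.

By Lemma 4.2(c), each mark moves at most $t-3$ times. So the process ends after $O(n)$ searches.

Let $\mathcal M$ be the set of large cliques determined by the witnesses. The marks now form an independent set, with one mark $s_M$ for each $M\in\mathcal M$, and $s_M$ lies in no other member of $\mathcal M$. Every $v\in W$ lies in some member of $\mathcal M$. By Lemma 4.2(b), $v\in M$ holds exactly when $v$ equals or is adjacent to $s_M$.

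By Lemma 4.2(c), $\sum_{M\in\mathcal M}|M|\le n+(t-3)|\mathcal M|=O(n)$. Hence $O(n)$ searches for neighbors among the marks determine all these memberships. By Lemma 4.2(b) again, two vertices of $W$ are adjacent exactly when they lie in a common member of $\mathcal M$. This determines $G[W]$.

Finally, color $G[U]$ with a bounded number of colors, and apply Lemma 4.3 to $W$ and each color class. □

**Corollary 4.6** *Let $\mathcal P$ be hereditary, $\chi$-bounded and cut-sparse, for instance a hereditary family of bounded twin-width. Then one of the following holds.*

(a) *$\kappa\ge2$ and $c(\mathcal P_n)=(1-1/\kappa+o(1))\binom n2$.*

(b) *$\kappa=1$ and $c(\mathcal P_n)=\lg|\mathcal P_n|+O(n)$ whenever $\mathcal P_n\neq\emptyset$. Moreover, for every $H\in\mathcal P_n$, a hidden copy of $H$ can be reconstructed in $\lg(n!/|\mathrm{Aut}(H)|)+O(n)$ queries.*

*Proof* Combine Theorems 2.5 and 4.5. □

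For Hamiltonian cycles and perfect matchings, (b) gives $n\lg n+O(n)$ and $\frac n2\lg n+O(n)$, in agreement with Chang et al. (2011). We finish with two examples showing that Theorem 4.5 needs both of its conditions.

First, take the incidence graphs of points and lines in the real plane, with at most one edge deleted. This hereditary family is bipartite and has no 4-cycle, so it is $\chi$-bounded and has index 1. Warren's bound on sign patterns gives $\lg|\mathcal P_n|=O(n\lg n)$, while some incidence graphs have $\Omega(n^{4/3})$ edges (see Matoušek 2002 for both facts). By Lemma 2.4, $c(\mathcal P_n)=\Omega(n^{4/3})$.

Second, the *shift graph* has the vertices $(i,j)$ with $1\le i<j\le N$, and joins $(i,j)$ to $(j,k)$. It is triangle-free and has chromatic number at least $\lg N$ (Erdős and Hajnal 1968). Take a shift graph and a disjoint clique, join them by at most one edge, and let $\mathcal P$ consist of all induced subgraphs of such graphs. The edges of a shift graph are covered by bicliques with each vertex in at most two of them, so $\mathcal P$ is cut-sparse.

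This family contains neither $K_4^-$ nor $B_4$, and an induced $K_{4,4}^-$ would lie in the shift graph. There, two vertices with three common neighbors agree in a coordinate. So the four vertices on one side would all agree in the same coordinate, and every two of them would have the same common neighborhood. This is impossible, and hence $\kappa=1$.

Now fix a shift graph and a clique with $m$ vertices each, and let $\mathcal F$ consist of the $m^2$ ways to join them by one edge. Answer as if there were no joining edge. A query that eliminates a candidate consists of one clique vertex and an independent set of the shift graph. So $c(\mathcal F)\ge(m-1)\lg N=\Omega(n\lg n)$, whereas $\lg|\mathcal F|=O(\lg n)$.

## 5 Concluding remarks

The index determines the query complexity of every hereditary family up to $o(n^2)$. Families of index 1 are polynomially cheaper, but the examples of Sect. 4 show that they need not attain the information lower bound.

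Three questions remain. The optimal exponent for $t$-plain graphs lies between $2-2/t$ and $2-1/(t+1)$, and we do not know its value. We also do not know whether Theorem 4.5 holds for every small family of index 1 without assuming $\chi$-boundedness. Finally, Chang et al. (2011) treated threshold group testing without gap as the reconstruction of a hyperclique. This suggests looking for a counterpart of Theorem 2.5 for uniform hypergraphs, where substitutes for both Lemma 2.3 and Turán's theorem would be needed.

## References

Alekseev VE (1993) On the entropy values of hereditary classes of graphs. Discrete Math Appl 3:191–199

Alon N, Balogh J, Bollobás B, Morris R (2011) The structure of almost all graphs in a hereditary property. J Comb Theory Ser B 101:85–110

Angluin D (1988) Queries and concept learning. Mach Learn 2:319–342

Angluin D, Chen J (2008) Learning a hidden graph using O(log n) queries per edge. J Comput Syst Sci 74:546–556

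Bollobás B (1968) Weakly k-saturated graphs. In: Beiträge zur Graphentheorie. Teubner, Leipzig, pp 25–31

Bollobás B, Thomason A (1997) Hereditary and monotone properties of graphs. In: The mathematics of Paul Erdős II. Springer, Berlin, pp 70–78

Bonnet É, Geniet C, Kim EJ, Thomassé S, Watrigant R (2022) Twin-width II: small classes. Comb Theory 2(2)

Bonnet É, Geniet C, Kim EJ, Thomassé S, Watrigant R (2024) Twin-width III: max independent set, min dominating set, and coloring. SIAM J Comput 53

Bonnet É, Duron J, Sylvester J, Zamaraev V (2025) Adjacency labeling schemes for small classes. In: ITCS 2025. arXiv:2409.04821

Bouvel M, Grebinski V, Kucherov G (2005) Combinatorial search on graphs motivated by bioinformatics applications: a brief survey. In: WG 2005. LNCS, vol 3787, pp 16–27

Cardinal J, Yuditsky Y (2025) Compact representation of semilinear and terrain-like graphs. arXiv:2507.00252

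Cesa-Bianchi N, Lugosi G (2006) Prediction, learning, and games. Cambridge University Press, Cambridge

Chang H, Chen H-B, Fu H-L, Shi C-H (2011) Reconstruction of hidden graphs and threshold group testing. J Comb Optim 22:270–281

Chang H, Fu H-L, Shih C-H (2014) Learning a hidden graph. Optim Lett 8:2341–2348

Clarkson KL, Shor PW (1989) Applications of random sampling in computational geometry, II. Discrete Comput Geom 4:387–421

Du X, McCarty R (2024) A survey of degree-boundedness. arXiv:2403.05737

Erdős P (1964) On extremal problems of graphs and generalized graphs. Isr J Math 2:183–190

Erdős P, Goodman AW, Pósa L (1966) The representation of a graph by set intersections. Can J Math 18:106–112

Erdős P, Hajnal A (1968) On chromatic number of infinite graphs. In: Theory of graphs. Academic Press, New York, pp 83–98

Erdős P, Spencer J (1974) Probabilistic methods in combinatorics. Academic Press, New York

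Fredman ML (1976) How good is the information theory bound in sorting? Theor Comput Sci 1:355–361

Gilbert EN, Moore EF (1959) Variable-length binary encodings. Bell Syst Tech J 38:933–967

Grebinski V, Kucherov G (1998) Reconstructing a Hamiltonian cycle by querying the graph: application to DNA physical mapping. Discrete Appl Math 88:147–165

Johann P (2002) A group testing problem for graphs with several defective edges. Discrete Appl Math 117:99–108

Komlós J, Simonovits M (1996) Szemerédi's regularity lemma and its applications in graph theory. In: Combinatorics, Paul Erdős is eighty, vol 2, pp 295–352

Mande NS, Sanyal S, Zamaraev V (2025) Complexity of learning matchings and half graphs via edge queries. arXiv:2507.03151

Matoušek J (2002) Lectures on discrete geometry. Springer, New York
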